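# Resilient Interval Observers for Bounded-Jacobian Discrete-Time Systems: Convex Synthesis with an Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies interval estimation for discrete-time systems with bounded Jacobians, nonlinear sensors, bounded noise and arbitrary attack signals. Khajenejad, Jin, Dinh and Yong gave sufficient design conditions for this problem under a rank assumption, sign constraints and, for nonlinear sensors, a bounded state space. We give one semi-definite program, for a moving-window observer, that needs none of these hypotheses, and we prove a converse for it.

Consider all plants with $n$ states, possibly time-varying, whose Jacobian intervals are $\kappa$ times as wide as the given ones. Suppose that they admit estimators of any kind with a common width bound $e_N$ at time $N$ satisfying $\|e_N\|\le\theta\|e_0\|+\gamma\|\delta\|$, where $e_0$ and $\delta$ are the initial and noise widths. If $\theta+n(N+1)/\kappa<1$, then the program is feasible and its optimal $\mathcal H_\infty$ level is at most $\gamma/(1-\theta-n(N+1)/\kappa)$. For linear plants, the optimal levels converge to the best gain of any input-to-state stable estimator. Unless P = NP, no polynomial-time method can lower the exponent of $n$ or of $N$ in the widening factor, even at the price of a constant factor in the gain.

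## I. Introduction

A monitor for a system under false data injection must enclose the true state whatever the attacker does. Interval observers provide such enclosures, and their gains are usually computed from sufficient conditions. When these conditions fail, or certify a large gain, the designer cannot tell whether the plant or the design method is responsible. We give a convex design whose failure implies a limitation on every estimator.

*Literature review.* The closest work is that of Khajenejad, Jin, Dinh and Yong [1]. Their main result [1, Theorem 2] gives three semi-definite programs (SDPs) for the gain of an input and state interval observer. It assumes a rank condition on the attack channels and restricts the signs of the gain. With nonlinear sensors, it also assumes a bounded state space on which a certain map has an invertible affine approximation. The approximation error remains in the interval widths even when there is no noise. Optimality there refers to a comparison system and to the permitted gains.

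Later designs use several gains and mixed-integer programs, for plants without unknown inputs [2] and for networks with linear sensors [3]. Others use nonlinear output injection [4], zonotopes [5] or learned models [6]. For linear plants without unknown inputs, optimal interval designs are studied in [7], [8]. Guo, Moreno and Streif [9] characterize the existence of robust point estimators for nonlinear systems with unknown inputs. Their moving horizon estimator starts from a given detectability certificate and solves a nonlinear program online. We know of no convex design for the setting of [1] with a guarantee relative to arbitrary estimators.

Our proofs use three existing ideas. Diagonal storage functions lose nothing for positive systems [10], [11]. Worst-case estimation errors are governed by indistinguishable trajectories, as in optimal recovery [12]. Finally, Zhang [13] used Ball's plank theorem [14] to sharpen Rump's comparison [15] between a componentwise condition number and the distance to singularity. Our use of Ball's theorem is a dynamic counterpart of that static argument.

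*Contributions.* We strengthen [1, Theorem 2] in three ways.

1. Under Jacobian bounds alone, every feasible point of one SDP yields an input-to-state stable (ISS) observer with no residual approximation error (Theorem 2(i)). Given the same Jacobian bounds and affine approximation, its gain for long windows is asymptotically no worse than that of the comparison system of [1] (Proposition 4).
2. The SDP nearly matches any finite-horizon guarantee that arbitrary estimators achieve on a sufficiently widened class of time-varying plants (Theorem 2(ii), (iii)). Linear plants need no widening (Corollary 1).
3. For class-wide guarantees, the widening factor has order $nN$. Both exponents are optimal for polynomial-time methods unless P = NP (Theorem 3).

## II. Preliminaries

*Notation.* Absolute values, inequalities and suprema of vectors and matrices are entrywise. We write $(a,b)$ for a stacked column, $\mathbf 1$ for a vector of ones, and $\|\cdot\|$ for the Euclidean norm and its induced norm. The spectral radius is denoted by $\operatorname{spr}$. For diagonal $P\succ0$, let $\|a\|_P^2=a^\top Pa$. This norm is monotone: $|a|\le b$ implies $\|a\|_P\le\|b\|_P$. The width of a box $[\underline a,\overline a]$ is the vector $\overline a-\underline a$.

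**Proposition 1** (Plank Theorem [14]). *Let $K=-K$ be a compact convex set in a finite-dimensional real space. Let $\varphi_i$ be finitely many linear functionals, let $m_i\in\mathbb R$, and let $t_i\ge0$ satisfy $\sum_it_i\le1$. Then some $z\in K$ satisfies*
$$|\varphi_i(z)-m_i|\ge t_i\max_K\varphi_i\quad\text{for all } i.$$

**Proposition 2** (Minimax Theorem [16]). *Let $\mathcal S$ be compact and convex, and let $\mathcal L$ be convex. Suppose that $g:\mathcal S\times\mathcal L\to\mathbb R$ is concave and upper semicontinuous in its first argument, and convex and lower semicontinuous in its second. Then $\max_{\mathcal S}\inf_{\mathcal L}g=\inf_{\mathcal L}\max_{\mathcal S}g$.*

We also use McShane's extension [17]. If $F\ge0$ and $|r(x)-r(x')|\le F|x-x'|$ on a nonempty subset of $\mathbb R^n$, then $x\mapsto\inf_{x'}(r(x')+F|x-x'|)$ extends $r$ to $\mathbb R^n$ with the same bound.

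## III. Problem Formulation

***System Assumptions.*** The plant is
$$x_{k+1}=f_k(x_k)+Ww_k+Gd_k,\qquad y_k=h_k(x_k)+Vv_k+Hd_k,\tag{1}$$
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^l$. All functions and matrices are known. The noise $\omega_k=(w_k,v_k)$ lies in a known box with center $\hat\omega_k$ and width $\delta_k$. The initial state lies in a known box with center $\hat x_0$ and width $e_0$.

Fix matrices $A$, $C$ and $F\in\mathbb R^{(n+l)\times n}_{\ge0}$, and define
$$J=\begin{bmatrix}A\\C\end{bmatrix},\qquad r_k(x)=(f_k(x),h_k(x))-Jx.$$
For $\kappa>0$, let $\Sigma(\kappa)$ be the class of plants (1), with the given $W,V,G,H$, such that
$$|r_k(x)-r_k(x')|\le\kappa F|x-x'|\quad\text{for all }k,x,x'.$$

**Assumption 1.** The plant belongs to $\Sigma(1)$.

This holds if the Jacobian of $(f_k,h_k)$ lies in $[J-F,J+F]$. Bounds on a convex state space suffice, by McShane's extension. A state coordinate is *active* if its column in $F$ is nonzero. The number of active coordinates is $n_F\le n$.

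***Unknown Input (or Attack) Signal Assumptions.*** The sequence $d_k$ is arbitrary. No rank condition is assumed on $G$ or $H$.

**Definition 1** (Estimator). An estimator for a plant is any rule that maps the initial box, and the noise boxes and outputs up to time $k$, to a box containing every state $x_k$ consistent with these data. The endpoints of the box are the *framers*, and its width $e_k$ is the *framer error*.

An estimator may depend on the plant, and its memory and computation are unrestricted.

**Definition 2** (ISS and $\mathcal H_\infty$ Gain). An estimator is ISS if, along all trajectories,
$$\|e_k\|\le\beta(\|e_0\|,k)+\alpha(\sup\nolimits_j\|\delta_j\|)\tag{2}$$
for some $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$. It has $\mathcal H_\infty$ gain at most $\gamma$ if, along all trajectories,
$$\|e\|_{\ell_2}\le\gamma\|\delta\|_{\ell_2}+\beta_0(e_0)\tag{3}$$
for some finite function $\beta_0$ with $\beta_0(0)=0$.

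**Definition 3** (Estimability). Let $N\ge1$ and $\theta,\gamma\ge0$, and consider constant noise widths $\delta$.

- $\Sigma(\kappa)$ is *plantwise $(N,\theta,\gamma)$-estimable* if each of its plants has an estimator that always satisfies $\|e_N\|\le\theta\|e_0\|+\gamma\|\delta\|$.
- $\Sigma(\kappa)$ is *uniformly $(N,\theta,\gamma)$-estimable* if the estimators can be chosen so that $e_N\le\bar e(e_0,\delta)$, where $\bar e$ is common to the class and $\|\bar e(e_0,\delta)\|\le\theta\|e_0\|+\gamma\|\delta\|$.

Proposition 3 below shows that a stable comparison system valid for the whole class yields a uniform guarantee.

**Problem 1.** Find a convex program that produces an ISS interval observer for (1), and bound its $\mathcal H_\infty$ gain in terms of what arbitrary estimators can achieve.

## IV. Resilient Interval Observer Design

### A. Interval Framer Design

We estimate all states in a window jointly. Fix $N\ge1$ and, for now, treat the remainders $r_j=(p_j,q_j)$ as free signals:
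$$\begin{aligned}x_{j+1}&=Ax_j+p_j+Ww_j+Gd_j,&&0\le j<N,\\ y_j&=Cx_j+q_j+Vv_j+Hd_j,&&0\le j\le N.\end{aligned}\tag{4}$$
Stack the states, outputs and attacks for $j=0,\dots,N$ into $X$, $Y$ and $\mathbf d$. Let $u=(x_0,r_0,\dots,r_N,\omega_0,\dots,\omega_N)$. Iterating (4) gives constant matrices such that
$$X=\mathcal X_uu+\mathcal X_d\mathbf d,\qquad Y=\mathcal Y_uu+\mathcal Y_d\mathbf d.$$
A gain $L$ is *admissible* if $L\mathcal Y_d=\mathcal X_d$. Such a gain cancels the attack:
$$X=Mu+LY,\qquad M=M(L)\triangleq\mathcal X_u-L\mathcal Y_u.\tag{5}$$
Partition $M=[M_0\ M_r\ M_\omega]$ according to $u$. Let $\mathbf F=I_{N+1}\otimes F$, and let $\Pi$ select the last block, so that $\Pi X=x_N$.

At time $k\ge1$ the observer uses the window $k-N,\dots,k$. Its stacked states, outputs and noise widths are $X_k$, $Y_k$ and $\boldsymbol\delta_k$. For $\Xi=(\xi_0,\dots,\xi_N)$, put
$$\hat u_k(\Xi)=\big(\hat x_{k-N},\ r_{k-N}(\xi_0),\dots,r_k(\xi_N),\ \hat\omega_{k-N},\dots,\hat\omega_k\big).$$

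For $k<N$ the window contains negative times. There we set all signals, remainders, centers and widths to zero, with one exception: the true remainder at time $-1$ is $(x_0,0)$, and $\hat u_k$ uses $(\hat x_0,0)$ in its place. Then (4) holds on every window. Let $\sigma_k$ be the stacked remainder vector with $e_0$ in the position of $p_{-1}$ and zeros elsewhere. Thus $\sigma_k=0$ for $k\ge N$.

With $S=(I-|M_r|\mathbf F)^{-1}$, the proposed observer is
$$\begin{aligned}\hat X_k&=M\hat u_k(\hat X_k)+LY_k,\qquad \hat x_k=\Pi\hat X_k,\\ e_k&=\Pi S\big(|M_0|e_{k-N}+|M_r|\sigma_k+|M_\omega|\boldsymbol\delta_k\big),\\ \underline x_k&=\hat x_k-e_k/2,\qquad\overline x_k=\hat x_k+e_k/2.\end{aligned}\tag{6}$$

The attack itself can be bounded only if $\left[\begin{smallmatrix}G\\H\end{smallmatrix}\right]$ has a left inverse $\Omega$. In that case, set $\Upsilon=\operatorname{diag}(W,V)$ and
$$\begin{aligned}\hat d_k&=\Omega\big((\hat x_{k+1},y_k)-J\hat x_k-r_k(\hat x_k)-\Upsilon\hat\omega_k\big),\\ e^d_k&=|\Omega|\big((e_{k+1},0)+(|J|+F)e_k+|\Upsilon|\delta_k\big).\end{aligned}\tag{7}$$

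**Theorem 1** (Correctness). *Let Assumption 1 hold, and let $L$ be admissible with $\operatorname{spr}(|M_r|\mathbf F)<1$. Then the first equation of (6) has a unique solution, to which fixed-point iteration converges geometrically. For every attack and every $k$, we have $\underline x_k\le x_k\le\overline x_k$. If $\Omega$ exists, then also $|d_k-\hat d_k|\le e^d_k/2$.*

*Proof.* Assumption 1 gives
$$|M\hat u_k(\Xi)-M\hat u_k(\Xi')|\le|M_r|\mathbf F|\Xi-\Xi'|.$$
Hence some iterate of the fixed-point map is a contraction, which proves the first claim.

Suppose that the framers are correct before time $k$. Subtracting (6) from (5) gives
$$|X_k-\hat X_k|\le|M_r|\mathbf F|X_k-\hat X_k|+\tfrac12\big(|M_0|e_{k-N}+|M_r|\sigma_k+|M_\omega|\boldsymbol\delta_k\big).$$
Since $S=\sum_{i\ge0}(|M_r|\mathbf F)^i\ge0$, it follows that $|x_k-\hat x_k|\le e_k/2$. This completes the induction.

By (1), the formula for $\hat d_k$ returns $d_k$ when the centers are replaced by the true values. Subtracting the two formulas proves the last claim. ∎

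An approximate fixed point also gives correct framers, provided that twice the absolute value of its residual is added inside the parentheses defining $e_k$. The gain statements below concern the exact fixed point.

### B. ISS and $\mathcal H_\infty$ Interval Observer Synthesis

For $E=(E_0,\dots,E_N)$, define nonnegative matrices $R$ and $B$ by
$$RE+B\delta=(\Pi E,\ FE_0,\dots,FE_N,\ \delta,\dots,\delta).$$
This vector has the same layout as $u$. We first analyze the error dynamics.

**Lemma 1.** *Let $L$ be admissible, $\bar M\ge|M(L)|$, $P\succ0$ diagonal and $\eta>0$. Suppose that*
$$\|\bar M(RE+B\delta)\|_P^2+\eta^{-1}\|\Pi E\|^2<\|E\|_P^2+\eta\|\delta\|^2\quad\text{for all }(E,\delta)\ne0.\tag{8}$$
*Then, under Assumption 1, (6) is an ISS estimator with $\mathcal H_\infty$ gain less than $\eta$.*

*Proof.* Taking $\delta=0$ shows that $\bar MR$ is a contraction in $\|\cdot\|_P$. Since $0\le|M_r|\mathbf F\le\bar MR$, Theorem 1 applies. The errors obey
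$$e_k=\mathcal Ae_{k-N}+\sum_{j=0}^N\mathcal B_j\delta_{k-N+j}+\Pi S|M_r|\sigma_k,\tag{9}$$
where $\mathcal A=\Pi S|M_0|\ge0$ and $[\mathcal B_0\cdots\mathcal B_N]=\Pi S|M_\omega|\ge0$.

If $\operatorname{spr}\mathcal A\ge1$, a Perron vector $a\ge0$, $a\ne0$, satisfies $\mathcal Aa\ge a$. Then $E=S|M_0|a$ satisfies $\Pi E\ge a$, and
$$0\le E=|M_0|a+|M_r|\mathbf FE\le\bar MRE.$$
This contradicts the contraction property. Hence (9) is exponentially stable, which gives (2).

The static gain of (9) is $\mathcal D=(I-\mathcal A)^{-1}\sum_j\mathcal B_j\ge0$. For $\delta\ge0$, $\delta\ne0$, let
$$E=S\big(|M_0|\mathcal D\delta+|M_\omega|(\mathbf 1\otimes\delta)\big).$$
Then $\Pi E=\mathcal D\delta$ and $E=|M|(RE+B\delta)$. So (8) gives $\|\mathcal D\delta\|<\eta\|\delta\|$. As $\mathcal D\ge0$, we obtain $\|\mathcal D\|<\eta$.

The impulse response from $\delta$ to $e$ is nonnegative, so the modulus of its frequency response is entrywise at most $\mathcal D$. Its $\ell_2$ gain is therefore at most $\|\mathcal D\|$. The response to $e_0$ decays exponentially, and (3) follows. ∎

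Next we describe what no estimator can resolve. Let $\mathcal Z_N$ be the linear space of pairs $(X,u)$ that satisfy (4) with $Y=0$ for some $\mathbf d$. Let $\mathcal T_N^\kappa(e,\delta)$ be the subset on which
$$|x_0|\le e,\qquad|r_j|\le\kappa F|x_j|,\qquad|\omega_j|\le\delta\qquad(0\le j\le N).\tag{10}$$
Define $b_N^\kappa(e,\delta)=\sup|x_N|$, the supremum being taken over this subset. The function $b_N^\kappa$ is positively homogeneous.

**Lemma 2.** *For each element of $\mathcal T_N^\kappa(e,\delta)$, there is a linear time-varying plant in $\Sigma(\kappa)$ on which every estimator has $e_j\ge|x_j|$ for $0\le j\le N$. This occurs for zero outputs and for boxes centered at zero with widths $e$ and $\delta$. Moreover, $\Sigma(\kappa)$ is uniformly $(N,\theta,\gamma)$-estimable if and only if*
$$\|b_N^\kappa(e,\delta)\|\le\theta\|e\|+\gamma\|\delta\|\quad\text{for all }e,\delta\ge0.\tag{11}$$

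*Proof.* Define the $i$-th row of $\Delta_j$ as
$$\frac{r_{j,i}}{(F|x_j|)_i}\,F_i\operatorname{diag}(\operatorname{sgn}x_j),$$
where $F_i$ is the $i$-th row of $F$. If the denominator vanishes, take the zero row. Then $|\Delta_j|\le\kappa F$ and $\Delta_jx_j=r_j$. For the plant with $r_j(x)=\Delta_jx$, the given trajectory multiplied by $1/2$ or by $-1/2$ is consistent with the stated data. This proves the first claim and the necessity of (11).

Conversely, take any plant in $\Sigma(\kappa)$. The difference of two trajectories consistent with the same data lies in $\mathcal T_N^\kappa(e,\delta)$. So the interval hull of the consistent states has width at most $b_N^\kappa(e,\delta)$. ∎

The proposed design program has variables $\eta$, $\Gamma$, $Z$ and a diagonal matrix $P$:
$$\begin{aligned}\eta_N\triangleq\inf\ &\eta\\ \text{s.t. }&\begin{bmatrix}P&ZR&ZB&0\\ *&P&0&\Pi^\top\\ *&*&\eta I&0\\ *&*&*&\eta I\end{bmatrix}\succ0,\\ &\Gamma\mathcal Y_d=P\mathcal X_d,\qquad-Z\le P\mathcal X_u-\Gamma\mathcal Y_u\le Z.\end{aligned}\tag{12}$$
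Its size is polynomial in $N$ and the plant dimensions. Put $L=P^{-1}\Gamma$ and $\bar M=P^{-1}Z$. By a Schur complement, the constraints of (12) are exactly the hypotheses of Lemma 1.

An admissible gain exists if and only if $\ker\mathcal Y_d\subseteq\ker\mathcal X_d$, that is,
$$(X,0)\in\mathcal Z_N\ \Longrightarrow\ X=0.\tag{13}$$
Under (13), for $E,\delta\ge0$, the set
$$K(E,\delta)=\{(X,u)\in\mathcal Z_N:\ |u|\le RE+B\delta\}$$
is compact, convex and symmetric. Let $\Phi_i(E,\delta)$ be the maximum of the $i$-th entry of $X$ on this set. We call a nonzero pair $(E,\delta)\ge0$ an *obstruction at level $\eta$* if
$$E\le\Phi(E,\delta),\qquad\|\Pi E\|\ge\eta\|\delta\|.\tag{14}$$

**Lemma 3.** *Under (13), program (12) has a feasible point with a given $\eta>0$ if and only if there is no obstruction at level $\eta$.*

*Proof.* Apply linear programming duality to the definition of $\Phi_i$, using the $i$-th row of $L$ as the multiplier of the constraint $Y=0$. This gives
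$$\Phi_i(E,\delta)=\min_{L\text{ admissible}}\big(|M(L)|(RE+B\delta)\big)_i.\tag{15}$$
At a feasible point, an obstruction would satisfy $0\le E\le\bar M(RE+B\delta)$. Together with the second inequality of (14), this contradicts (8).

Now suppose that there is no obstruction. Normalize $(E,\delta)\ge0$ to have unit norm, and let $a$ be the vector of its squared entries. Then $a$ ranges over a simplex $\mathcal S$. Define
$$\begin{aligned}g_0(a)&=\eta^{-1}\|\Pi E\|^2-\eta\|\delta\|^2,\\ g_i(a,L)&=\big(|M(L)|(RE+B\delta)\big)_i^2-a_i,\qquad1\le i\le n(N+1).\end{aligned}$$
These functions are continuous and convex in $L$. They are also concave in $a$, because for $m\ge0$ the function
$$\Big(\sum_sm_s\sqrt{a_s}\Big)^2=\sum_{s,t}m_sm_t\sqrt{a_sa_t}$$
is concave.

Let $\bar g_i$ be the infimum of $g_i$ over admissible $L$. Each $\bar g_i$ is finite, concave and upper semicontinuous. By (15), the absence of obstructions means that $\min_{i\ge0}\bar g_i<0$ on $\mathcal S$. Proposition 2, applied with a simplex of weights, gives $\pi\ge0$ such that
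$$\max_{\mathcal S}\sum_{i\ge0}\pi_i\bar g_i<0.$$
The $\bar g_i$ are bounded above. We may therefore perturb $\pi$ to be positive, and rescale it so that $\pi_0=1$.

Each $g_i$ involves only the $i$-th row of $L$, and admissibility is a condition on each row separately. Hence $\sum_i\pi_i\bar g_i=\inf_L\sum_i\pi_ig_i$. A second application of Proposition 2 gives one admissible $L$ with $\sum_i\pi_ig_i<0$ on all of $\mathcal S$.

By homogeneity, this is (8) for nonnegative $(E,\delta)$, with $P=\operatorname{diag}(\pi_i)_{i\ge1}$ and $\bar M=|M(L)|$. It extends to all signs because $|\bar M(RE+B\delta)|\le\bar M(R|E|+B|\delta|)$. ∎

We can now state the main result. The set $K(E,\delta)$ allows remainders of size $FE_j$ even where the state is small, whereas (10) does not. The plank theorem closes this gap.

**Theorem 2** (Resilient Interval Observer Synthesis and Its Converse). *Let $N\ge1$ and $\nu=n_F(N+1)$.*

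*(i) For every feasible point of (12), the observer (6) with $L=P^{-1}\Gamma$ is correct and ISS for every plant in $\Sigma(1)$, and its $\mathcal H_\infty$ gain is less than $\eta$.*

*(ii) If $\Sigma(\kappa)$ is uniformly $(N,\theta,\gamma)$-estimable and $\theta+\nu/\kappa<1$, then (12) is feasible and*
$$\eta_N\le\frac{\gamma}{1-\theta-\nu/\kappa}.\tag{16}$$

*(iii) Statement (ii) remains true under plantwise estimability if $\nu$ is replaced by $(4n-3)\nu$.*

*Proof.* Part (i) follows from Lemma 1 and Theorem 1.

**Part (ii).** By (11), $b_N^\kappa(0,0)=0$. We claim that
$$X=0\quad\text{on }\mathcal T_N^\kappa(0,0).\tag{17}$$
Indeed, truncate an element of this set at time $j$ and prepend $N-j$ zero steps. The result lies in the same set and has final state $x_j$, so $x_j=0$. In particular, (13) holds.

Put $\lambda=1-\nu/\kappa$ and take any $\eta>\gamma/(\lambda-\theta)$. By Lemma 3, it suffices to rule out an obstruction $(E,\delta)$ at level $\eta$. Suppose that one exists, and let $K=K(E,\delta)$.

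Fix any entry $x_{j_*,i_*}$ of $X$. Apply Proposition 1 to $K$ with zero offsets. Give weight $\lambda$ to this entry, and weight $1/\kappa$ to each of the $\nu$ entries $x_{j,i}$ with $i$ active. Since $\Phi\ge E$, we obtain a point of $K$ with
$$|x_{j_*,i_*}|\ge\lambda E_{j_*,i_*},\qquad|x_{j,i}|\ge E_{j,i}/\kappa\quad\text{for all }j\text{ and all active }i.\tag{18}$$
At this point $|r_j|\le FE_j\le\kappa F|x_j|$. It therefore belongs to $\mathcal T_N^\kappa(\Pi E,\delta)$.

Taking $j_*=N$ and each $i_*$ in turn gives $b_N^\kappa(\Pi E,\delta)\ge\lambda\Pi E$. By (11) and (14),
$$\lambda\|\Pi E\|\le\theta\|\Pi E\|+\gamma\|\delta\|\le(\theta+\gamma/\eta)\|\Pi E\|.\tag{19}$$
The choice of $\eta$ forces $\Pi E=0$, and then $\delta=0$. Since the obstruction is nonzero, some $E_{j_*,i_*}$ is positive. For this entry, (18) gives an element of $\mathcal T_N^\kappa(0,0)$ with $X\ne0$. This contradicts (17).

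**Part (iii).** The first claim of Lemma 2 again gives $b_N^\kappa(0,0)=0$, so (17) and (13) hold. Put $\lambda'=1-(4n-3)\nu/\kappa$. Suppose that $(E,\delta)$ is an obstruction at a level $\eta>\gamma/(\lambda'-\theta)$. We construct one plant on which all $n$ widths are large at once.

Choose $z^1,\dots,z^n\in K(E,\delta)$ successively, with state sequences $x^1,\dots,x^n$, so that
$$|x^s_{N,s}|\ge\lambda'E_{N,s},\qquad|x^s_{j,i}|\ge\frac{E_{j,i}}\kappa,\qquad|x^s_{j,i}\pm x^t_{j,i}|\ge\frac{2E_{j,i}}\kappa$$
for all $j$, all active $i$ and all $t<s$. Proposition 1 permits this, with offsets $\mp x^t_{j,i}$, because the total weight at step $s$ is
$$\lambda'+\nu/\kappa+4(s-1)\nu/\kappa\le1.$$

Any two of the $2n$ trajectories $\pm z^s/2$ now satisfy
$$|r_j-r_j'|\le FE_j\le\kappa F|x_j-x_j'|.$$
For each $j$, McShane's extension gives a function $r_j(\cdot)$ that interpolates these $2n$ values. This defines a plant in $\Sigma(\kappa)$. On this plant all $2n$ trajectories have zero output, and they respect the centered boxes of widths $\Pi E$ and $\delta$.

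Every estimator for this plant thus has $e_N\ge\lambda'\Pi E$ on these data. Hence (19) holds with $\lambda'$ in place of $\lambda$, so $\Pi E=0$ and $\delta=0$. As before, (18) then contradicts (17). ∎

Rescaling $F$ gives another reading of (ii) when $\nu>0$. If the class with Jacobian radius $F$ is uniformly $(N,\theta,\gamma)$-estimable and $0<\varepsilon<1-\theta$, then the SDP for the radius $\varepsilon F/\nu$ has optimal level at most $\gamma/(1-\theta-\varepsilon)$.

### C. Comparison with Other Designs

We first connect Definition 3 with the usual infinite-horizon specifications.

**Proposition 3.** *Assume one of the following.*

*(a) The plants in $\Sigma(\kappa)$ have estimators whose errors are bounded by a common sequence, which depends only on $e_0$ and $(\delta_k)$ and satisfies (2) and (3).*

*(b) $F=0$, and the plant has an estimator satisfying (2) and (3).*

*Then, for every $\varepsilon>0$ and all sufficiently large $N$, the class $\Sigma(\kappa)$ is uniformly $(N,\varepsilon,\gamma+\varepsilon)$-estimable.*

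*Proof.* Write $b_k=b_k^\kappa$. Take noise widths equal to $\delta$ up to a time $k_1$ and zero afterwards. By Lemma 2, for $k\le k_1$, the vector $b_k(e,\delta)$ is bounded by the common sequence in case (a), and by the error on zero data in case (b). Letting $k_1\to\infty$ gives
$$\|b_k(e,\delta)\|\le\beta(\|e\|,k)+\alpha(\|\delta\|),\qquad\liminf_{k\to\infty}\|b_k(e,\delta)\|\le\gamma\|\delta\|.\tag{20}$$

Suppose that the conclusion fails at pairs $(e^N,\delta^N)$ along a sequence $N\to\infty$. By homogeneity we may assume $\|e^N\|+\|\delta^N\|=1$. By (20), all states of all trajectories in $\mathcal T_N^\kappa(e^N,\delta^N)$ are bounded by $\bar c=\beta(1,0)+\alpha(1)$. Pass to a subsequence with $\delta^N\to\delta$ and $b_N(e^N,\delta^N)\to b^*$. Then $\|b^*\|\ge\gamma\|\delta\|+\varepsilon$.

For each coordinate $i$, choose trajectories that attain the $i$-th entry of $b_N(e^N,\delta^N)$ to within $1/N$. Their remainders and noises are uniformly bounded. So are their attacks, if chosen of least norm. Shift the trajectories to end at time $0$ and take a diagonal subsequence.

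The limit is a zero-output trajectory on the nonpositive times. It satisfies $|r_j|\le\kappa F|x_j|$, $|\omega_j|\le\delta$, $\|x_j\|\le\bar c$ and $|x_{0,i}|=b_i^*$. Thus $b^*\le b_k(\bar c\mathbf 1,\delta)$ for every $k$, which contradicts (20). ∎

**Corollary 1** (Linear Plants). *Let $F=0$. Program (12) is feasible for some $N$ if and only if the plant has an ISS estimator. In that case, $\eta_N$ converges to the infimum of the $\mathcal H_\infty$ gains of all ISS estimators.*

*Proof.* Theorem 2(i) gives the "only if" part, and shows that each $\eta_N$ is at least the stated infimum.

Given an ISS estimator, choose $N$ and $\tau>0$ with $\beta(1,N)\le1/4$ and $\alpha(\tau)\le1/4$. The first inequality of (20) uses only (2). With homogeneity, it gives
$$\|b_N(e,\delta)\|\le\tfrac12\max(\|e\|,\|\delta\|/\tau).$$
Since $\nu=0$, Theorem 2(ii) yields feasibility. If the estimator also has gain at most $\gamma$, then Proposition 3 and (16) give $\limsup_N\eta_N\le(\gamma+\varepsilon)/(1-\varepsilon)$ for every $\varepsilon\in(0,1)$. ∎

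We now compare with [1], whose symbols we use in the rest of this subsection. A subscript $s$ marks those that clash with ours. The comparison system of [1, Lemma 2], from which all three programs of that paper are derived, is $e_{k+1}\le\mathcal A_se_k+\mathcal B_s\delta$. With $A_L=A_s-L_sC_2$, its matrices are
$$\begin{aligned}\mathcal A_s&=|A_L|+\overline F_\rho+|L_s|\overline F_{\psi_2},\\ \mathcal B_s\delta&=|\hat W|\delta^w+|\hat V|\delta^v+|D|\delta^\epsilon+(I-|A_L|)c_\delta,\end{aligned}$$
where $c_\delta=|\Lambda N_sV_2|\delta^v+|\Lambda|\delta^\epsilon$.

Here the affine approximation error $\epsilon$ is counted as noise. To give (12) the same information, append to the plant the measurement
$$N_sz_{2,k}=(N_sC_2+A_g-I)x_k+N_sV_2v_k+\epsilon_k,\tag{21}$$
which restates that approximation. For linear sensors, $A_g=I$ and $\epsilon_k=0$.

The maps that are decomposed in [1] have the form $\tilde f=Q_1(f,h)$ and $h_2=Q_2(f,h)$, for constant matrices $Q_1,Q_2$. Assumption 1 gives them the Jacobian intervals $Q_iJ\pm|Q_i|F$.

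**Proposition 4.** *Let the assumptions of [1] hold, and let its design use Jacobian intervals that contain $Q_iJ\pm|Q_i|F$. Suppose that $\mathcal A_s$ is Schur stable for some gain $L_s$ of any sign pattern. Then, for the plant augmented by (21),*
$$\limsup_{N\to\infty}\eta_N\le\eta_s\triangleq\|(I-\mathcal A_s)^{-1}\mathcal B_s\|.$$
*The static gain $\eta_s$ is at most the $\mathcal H_\infty$ norm of that comparison system.*

*Proof.* Put $T=\Lambda(I-N_sC_2)$ and $\zeta_j=Tx_j$. The eliminations in the proof of [1, Theorem 1] are linear operations on the plant equations and (21). On $\mathcal Z_N$ they give
$$\begin{aligned}x_j&=\zeta_j-\Lambda N_sV_2v_j-\Lambda\epsilon_j,\\ \zeta_{j+1}&=A_L\zeta_j+\rho_j-L_s\psi_j+\hat Ww_j-\hat Vv_j-D\epsilon_j,\end{aligned}$$
where
$$\rho_j=(Q_1J-A_s)x_j+Q_1r_j,\qquad\psi_j=(Q_2J-C_2)x_j+Q_2r_j.$$
These identities imply (13) by induction on $j$.

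The entries of $A_s$ and $C_2$ are endpoints of the Jacobian intervals used in [1]. The matrices $\overline F_\rho$ and $\overline F_{\psi_2}$ are at least the widths of those intervals. Hence
$$|Q_1J-A_s|+|Q_1|F\le\overline F_\rho,\qquad|Q_2J-C_2|+|Q_2|F\le\overline F_{\psi_2}.$$

Let $(E,\delta)$ be an obstruction at a level $\eta>\eta_s$, and put $t_j=\max_{K(E,\delta)}|\zeta_j|+c_\delta$. The relations above give
$$E_j\le\max_{K(E,\delta)}|x_j|\le t_j,\qquad t_{j+1}\le\mathcal A_st_j+\mathcal B_s\delta,\qquad t_0\le|T|\Pi E+c_\delta.$$
Since $\mathcal A_s^N\to0$, iteration yields
$$\|\Pi E\|\le o(1)\|\Pi E\|+(\eta_s+o(1))\|\delta\|,$$
where the $o(1)$ terms do not depend on $(E,\delta)$. For large $N$, (14) forces $\Pi E=0$ and $\delta=0$. Then every $t_j$ vanishes, so $E=0$, a contradiction. Lemma 3 completes the proof. ∎

### D. Limits of Polynomial-Time Synthesis

With $\kappa=2n(N+1)$ and $\theta=0$, Theorem 2 gives $\eta_N\le2\gamma$. We show that the growth of this $\kappa$ in both $n$ and $N$ is needed. Earlier hardness results for robustness margins include [18], [19], [20].

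A *design procedure* takes rational data $(J,F,W,V,G,H)$ and a horizon $N$. It returns either $\infty$ or a rational number $\eta$ such that every plant in $\Sigma(1)$ has an estimator of $\mathcal H_\infty$ gain at most $\eta$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and integers $c,t\ge1$. Let $\kappa$ be either $n^{1-\varepsilon}N^t$ or $n^tN^{1-\varepsilon}$. Unless P = NP, no design procedure running in time polynomial in $N$ and the size of the data returns $\eta\le c\gamma$ whenever $\Sigma(\kappa)$ is uniformly $(N,0,\gamma)$-estimable.*

*Proof.* We reduce from the NP-complete problem of two-coloring $\{1,\dots,s\}$ so that none of $q\ge1$ given triples is monochromatic [21]. Set
$$m=3cs,\qquad p=s+2+24q(m+1),\qquad a=(4p)^{\lceil1/\varepsilon\rceil}.$$

**Linear forms.** For each triple $\{i_1,i_2,i_3\}$ and each choice of its distinguished element $i_3$, take the forms
$$\ell(z)=z_{i_3}-\tau(z_{i_1}+z_{i_2}),\qquad\tau\in\{0,\tfrac1{2m},\dots,\tfrac12\}.$$
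A proper coloring $z\in\{\pm1\}^s$ satisfies $|\ell(z)|\ge1$ for every form.

If there is no proper coloring, then every $z\in\mathbb R^s$ has a triple whose entries are all nonnegative or all negative. Let $i_3$ index an entry of least modulus in that triple. Then $z_{i_3}=\tau_*(z_{i_1}+z_{i_2})$ for some $\tau_*\in[0,\frac12]$. Rounding $\tau_*$ to the grid gives
$$\min_\ell|\ell(z)|\le\|z\|/(2m).\tag{22}$$

**A sweep of the circle.** Let $\Theta$ be the planar rotation by $\phi=2\arctan(1/N)$. Let $U$ be the list of unit vectors at the angles
$$2\arctan\frac j{aN}+\frac{i\pi}2,\qquad0\le j\le a,\quad0\le i\le3.$$
All these data are rational. Consecutive values of $j$ give angles at most $2/(aN)$ apart, and $N\phi\ge\pi/2$. So every unit vector is within distance $1/(aN)$ of some $\Theta^{-k}u$ with $u\in U$ and $0\le k\le N$.

**The plant class.** The state consists of $z\in\mathbb R^s$, $o\in\mathbb R^2$, and one scalar $\xi_{\ell,u}$ for each form $\ell$ and each $u\in U$. Thus $n$ does not depend on $N$, and $a\le n\le ap$. The dynamics are
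$$z^+=z,\qquad o^+=\Theta o,\qquad\xi^+=d.$$
With $\mu=1/(2mn)$, the outputs are
$$z+v,\qquad\xi_{\ell,u}-\ell(z)-\mu u^\top o,\qquad\mu o_i+\varphi_{k,\ell,u,i}(\xi_{\ell,u})\quad(i=1,2).$$
The only noise is $v\in\mathbb R^s$. The only remainders are the functions $\varphi$, and their entries in $F$ equal $1$. Elements of $\mathcal T_N^\kappa(e,\delta)$ therefore satisfy, at every time,
$$|z|\le\delta,\qquad\xi_{\ell,u}=\ell(z)+\mu u^\top o,\qquad\mu|o_i|\le\kappa|\xi_{\ell,u}|.\tag{23}$$

**Colorable instances.** Take a proper coloring $z$, $\delta=\mathbf 1$ and $\|o_0\|=mn$. Then $|\xi_{\ell,u}|\ge1/2\ge\mu|o_i|$ at all times, so (23) holds forever with $\kappa=1$.

The construction in Lemma 2 gives one plant in $\Sigma(1)$ on which every estimator has $\|e_k\|\ge mn$ for all $k$ on zero outputs. Truncate the noise widths at a time tending to infinity. Then (3) shows that every estimator for this plant has gain at least $mn/\sqrt s>2cn$.

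**Uncolorable instances.** Let $\kappa_0=aN/2$ and take an element of $\mathcal T_N^{\kappa_0}(e,\delta)$. By (22), some form satisfies $|\ell(z)|\le\|\delta\|/(2m)$.

Put $\varrho=\mu\|o_0\|$ and suppose that $\varrho>|\ell(z)|$. Then $\ell(z)+\mu u_*^\top o_0=0$ for some unit vector $u_*$. By the sweep property, $|\xi_{\ell,u}|\le\varrho/(aN)$ for some $u\in U$ at some time $k\le N$. Now (23) gives $\varrho/\sqrt2\le\varrho/2$, which is impossible.

Thus $\varrho\le\|\delta\|/(2m)$. It follows that $|o_i|\le n\|\delta\|$, and that every other state entry has modulus at most $3\|\delta\|$. Hence
$$\|b_N^{\kappa_0}(e,\delta)\|\le\sqrt{2n^2+9n}\,\|\delta\|\le2n\|\delta\|.$$
By Lemma 2, $\Sigma(\kappa)$ is uniformly $(N,0,2n)$-estimable for every $\kappa\le\kappa_0$.

**Choice of the horizon.** We have $n^{1-\varepsilon}\le ap/a^\varepsilon\le a/4$, so $\kappa_0\ge n^{1-\varepsilon}(N+1)$. For the first choice of $\kappa$ in the theorem, take $N=1$. For the second, take $N=n^{\lceil t/\varepsilon\rceil}$, which gives $\kappa\le N$. In both cases $\kappa\le\kappa_0$, and the construction has polynomial size. The procedure would return $\eta\le2cn$ exactly on the uncolorable instances, which implies P = NP. ∎

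## V. Illustrative Examples

*A nonlinear sensor.* Let $0<a<1$, let $f$ be Lipschitz, and consider the scalar plant
$$x_{k+1}=f(x_k)+w_k+d_k,\qquad y_k=x_k+a\sin x_k+v_k.$$
The attacker can move the state anywhere, so [1] does not apply. If the state is assumed to remain in a bounded interval, the widths of [1] are at least $|\Lambda|\delta^\epsilon>0$, even without noise.

Take $C=1$, sensor Jacobian radius $a$, $N=1$ and $L=I_2$. Then (6) gives $e_k=\delta^v_k/(1-a)$ for $k\ge1$, on the whole real line. By (15), any obstruction satisfies $E_j\le aE_j+\delta^v$, so $\eta_1\le1/(1-a)$.

No estimator has a smaller gain. The states $\pi\pm t$ can produce the same measurement when $\delta^v=2(t-a\sin t)$, and $2t/\delta^v\to1/(1-a)$ as $t\to0$.

*Sharpness of $\nu$.* Fix $n_F,N\ge1$ and let $\nu=n_F(N+1)$. Let $z\in\mathbb R^2$ rotate by $\pi/(N+1)$ at each step, and let $\xi^+=d\in\mathbb R^{n_F}$. For $0\le j<n_F$, let $u_j$ be the unit vector at angle $j\pi/\nu$. The outputs are noise-free and equal to
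$$\xi_j-u_j^\top z,\qquad z_i+\varphi_{k,j,i}(\xi_j)\quad(i=1,2),$$
where each remainder $\varphi$ has entry $1$ in $F$.

On a zero-output trajectory over $N+1$ times, the $\xi_j$ are the projections of $z_0$ on $\nu$ equally spaced lines. One of them has modulus at most $\pi\|z_0\|/(2\nu)$. Then (10) gives $\|z_0\|/\sqrt2\le\kappa\pi\|z_0\|/(2\nu)$. For $\kappa=2\nu/5$, this forces $z_0=0$. Hence $\Sigma(2\nu/5)$ is uniformly $(N,0,0)$-estimable.

On the other hand, for every window length, $K(\mathbf 1,0)$ contains a trajectory for each $z_0$ with $\|z_0\|\le1$. So $\Phi(\mathbf 1,0)\ge\mathbf 1$, and $(\mathbf 1,0)$ is an obstruction at every level. Program (12) is never feasible. Thus, for every $n_F$ and $N$, the number $\nu$ in Theorem 2(ii) cannot be replaced by a number smaller than $2\nu/5$.

## VI. Conclusion

We gave one SDP for resilient interval observer design that requires only Jacobian bounds. Its optimal level is bounded in terms of the performance of arbitrary estimators on a widened class of plants. The design is asymptotically optimal for linear plants. For nonlinear plants it need not be optimal on the original class, but the exponents in the widening factor for uniform guarantees are the best possible in polynomial time unless P = NP. It remains open whether the additional factor of order $n$ in the plantwise guarantee is necessary, and whether a comparable converse holds against estimators that need only handle time-invariant plants.
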